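# Repeated Local Linear Regression on Manifold Data: the Sphere Is the Only Stable Closed Hypersurface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear regression in the ambient coordinates of a data manifold can give unreliable slopes in the normal directions, although its fitted values on the manifold are accurate. We ask what happens when the fitted values are fitted again. For small bandwidth $L$, we compute the growth rate of the powers of the hat matrix from the second fundamental form. This rate exceeds one on every closed hypersurface of dimension at least two other than a round sphere. Noise in the data, at the scale where it starts to regularize the slopes, never removes this instability, and in higher codimension it can create one. A ridge penalty does remove it. For the Gaussian kernel on an $m$-manifold with normal curvatures at most $\kappa$, the penalty $(m-1)\kappa^2L^4/8$ suffices in every codimension, and the constant is sharp.

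## 1. Introduction

Data in $\mathbb R^d$ often lie near a manifold $\mathcal M$ of smaller dimension. A local linear fit in the ambient coordinates requires no knowledge of $\mathcal M$, and its predictions on $\mathcal M$ converge at the rate of the intrinsic dimension (Bickel & Li, 2007). Liu, He and Tsai (2023) identified a price. On a hypersurface, the normal slope acquires a term inversely proportional to the curvature, which spoils predictions away from $\mathcal M$. They also showed that noise of order $L^2$ in the data damps this term. These findings suggest that curvature does harm only out of distribution. We show that it also does harm on the data themselves, once the fit is repeated.

More precisely, let $\mu_L$ be the data distribution, $K$ a kernel and $\gamma\ge0$ a penalty. Given labels $g$ and a data point $x$, minimize

$$\int\Big(|w\cdot x'+b-g(x')|^2+\gamma L^4|w|^2\Big)\,K\Big(\frac{x'-x}{L}\Big)\,d\mu_L(x')\tag{1}$$

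over $(w,b)$, and put $S_Lg(x)=w\cdot x+b$. All minimizers agree on the data near $x$, so $S_L$ is well defined even when (1) is ill-posed. For a finite sample, $S_L$ is the hat matrix.

The powers $S_L^n$ describe a model that is retrained on its own predictions. They are also the simplest test of any iterative scheme that refits at every step. For uniform data on a flat space, $S_L$ is an average and its powers are contractions. For closed manifolds we answer three questions.

1. **When does refitting amplify errors?** Without a penalty, it does so on every hypersurface of dimension $m\ge2$ other than a sphere. It also does so on generic submanifolds of codimension less than $m(m+1)/2$, and this range is sharp (Theorems 2.4 and 2.7).
2. **Does noise help?** No fixed multiple of $L^2$ stabilizes these manifolds, and noise can destabilize others (Proposition 3.1).
3. **How large a penalty is needed?** We find the optimal bound in terms of curvature (Theorem 3.2).

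### Other related work

**Regression on manifolds.** Aswani et al. (2011) regularize the ambient fit, while Cheng and Wu (2013) regress on an estimated tangent plane. Ting and Jordan (2018) relate local smoothers to limiting differential operators. Our starting point is the intercept formula of Liu et al. (2023), recalled in Section 2.1.

**Locally linear embedding.** For the ball kernel, $S_L$ is the weight matrix of locally linear embedding (LLE), with each point counted among its own neighbors. The closest earlier results are those of Wu and Wu (2018a,b). They showed that LLE weights can be negative, and that under weak regularization the pointwise limit depends on the second fundamental form and has order four on spheres. They proved that a penalty of order $L^3$ makes the limiting kernel nonnegative away from a boundary. They also noted that the spectral radius is at least one, and gave a ten-point example where it is larger. We know of no earlier determination of its limit under weak regularization, or of the manifolds on which that limit is one.

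**Iterated smoothers.** Greville (1966) studied the stability of repeated moving averages. Eigenvalues of smoothers govern backfitting (Buja et al., 1989) and iterated bias correction (Cornillon et al., 2011). We borrow two classical tools: the amplification matrix of a difference scheme (Lax & Richtmyer, 1956), and the trace method for eigenvalue distributions (Kac et al., 1953).

## 2. Repeated regression on embedded manifolds

**Assumptions 2.1.**

- **A.1** $\mathcal M\subset\mathbb R^d$ is a smooth, connected, compact submanifold without boundary, of dimension $m\ge2$ and codimension $k$. It carries a positive continuous probability density $\rho$.
- **A.2** $K\ge0$ is radial, with integral one over $\mathbb R^m$. Either $K$ is continuous with $K(0)>0$ and $K(u)\le Ce^{-|u|}$, or it is a multiple of the indicator of the unit ball.
- **A.3** A data point is $x=p+sL^2\eta$. Here $p\sim\rho$, and $\eta\in\mathbb R^d$ is independent of $p$, with mean zero and identity covariance. The numbers $s,\gamma\ge0$ are fixed.
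- **A.4** In the *population model*, $\eta$ is bounded and $\mu_L$ is the law of a data point. In the *sample model*, $\eta$ is bounded or Gaussian and $\mu_L$ is the empirical measure of $N$ independent data points. In the latter case $L=L_N$ satisfies $L^2\log N\to0$ and $NL^m/\log^2N\to\infty$, and all conclusions hold almost surely.

Operator norms are taken in $L^2(\mu_L)$, and $r(\cdot)$ is the spectral radius. Let $\mathcal T_p$ and $\mathcal N_p$ be the tangent and normal spaces at $p$, and let $\mathrm{II}$ be the second fundamental form. The shape operator $W_\nu$ of $\nu\in\mathcal N_p$ is defined by $u^TW_\nu u=\nu\cdot\mathrm{II}(u,u)$. We call $p$ *flat* if $W_\nu=0$ for some $\nu\ne0$.

Let $U$ have density $K$ on $\mathcal T_p$, and put $Q(u)=\frac12\mathrm{II}(u,u)$. For $\xi\in\mathcal T_p$ define

$$h=\mathbb E\,Q(U),\qquad V=\operatorname{Cov}Q(U),\qquad D=V+(s^2+\gamma)I,$$

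$$\phi=\mathbb E\cos(\xi\cdot U),\qquad \zeta=\operatorname{Cov}\big(Q(U),\cos(\xi\cdot U)\big).$$

The kernel of $V$ is $\{\nu:W_\nu=0\}$. Thus the set $Z$ where $D$ is singular is empty unless $s=\gamma=0$, in which case it is the set of flat points. For $p\notin Z$, define the *amplification matrix* on $\mathbb R\oplus\mathcal N_p$ and the *amplification factor* by

$$\Sigma(p,\xi)=\begin{pmatrix}\phi-h^TD^{-1}\zeta&-s\phi\,h^TD^{-1}\\ sD^{-1}\zeta&s^2\phi\,D^{-1}\end{pmatrix},\qquad \Lambda=\sup_{p\notin Z,\ \xi}r\big(\Sigma(p,\xi)\big).\tag{2}$$

A matrix is needed because the fitted values depend on the normal component of the noise as well as on $p$. The factor $\Lambda$ does not depend on $\rho$, and taking $\xi=0$ shows that $\Lambda\ge1$.

**Theorem 2.2** (Growth rate of repeated regression). *Suppose $Z\ne\mathcal M$.*

- *(a) For every $n$, $\liminf_{L\to0}\|S_L^n\|\ge\Lambda^n$.*
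- *(b) If $Z=\emptyset$ and $\theta>\Lambda$, then $\|S_L^n\|\le C_\theta\,\theta^n$ for all $n$ and all small $L$.*
- *(c) Suppose that $Z$ has measure zero, and that $k=1$ or $s=0$. If $1\le\theta<\Lambda$, then for all small $L$ at least $c_\theta L^{-m}$ eigenvalues of $S_L$, counted with multiplicity, have modulus greater than $\theta$. Here $c_\theta>0$.*

The proof is in Appendix A. Since $S_L1=1$, it follows that $r(S_L)\to\Lambda$ for every hypersurface with $Z=\emptyset$. We call the regression *unstable* if $\Lambda>1$, and *stable* if $Z=\emptyset$ and $\Lambda=1$. Stability excludes exponential growth at a rate independent of $L$. It does not exclude eigenvalues of modulus $1+o(1)$.

We will use a scalar equation for the eigenvalues. With $e=D^{-1}(a\zeta+s\phi y)$, we have $\Sigma(a,y)=(\phi a-h^Te,\ se)$. If $(a,y)$ is an eigenvector with eigenvalue $\lambda\ne0$, then $y=se/\lambda$, and so

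$$(V+\tilde\gamma)e=a\zeta,\qquad\text{where }\tilde\gamma=\gamma+s^2(1-\phi/\lambda).$$

When $V+\tilde\gamma$ is invertible, this forces $a\neq0$ and

$$\lambda=\phi-h^T(V+\tilde\gamma)^{-1}\zeta.\tag{3}$$

For the Gaussian kernel $K(u)=(2\pi)^{-m/2}e^{-|u|^2/2}$, write $\xi=\sqrt{2t}\,\omega$ with $|\omega|=1$. Put $v=\mathrm{II}(\omega,\omega)$ and $H=\sum_j\mathrm{II}_{jj}$, in an orthonormal basis. Gaussian integration gives

$$\phi=e^{-t},\qquad h=\tfrac12H,\qquad\zeta=-te^{-t}v,\qquad 2V=\sum_{i,j}\mathrm{II}_{ij}\mathrm{II}_{ij}^T.\tag{4}$$

In terms of $z=e^t\lambda$, equation (3) becomes

$$z=1+t\beta,\qquad\beta=v^T(2V+2\tilde\gamma)^{-1}H,\qquad\tilde\gamma=\gamma+s^2(1-1/z).\tag{5}$$

### 2.1. A simple surface in $\mathbb R^3$

Consider the paraboloid $y=\frac12(\kappa_1x_1^2+\kappa_2x_2^2)$ with $(x_1,x_2)$ uniform on $[-L,L]^2$. The intercept formula of Liu et al. (2023, Appendix A) reads

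$$b^*-g(0)=\frac{L^2}{6}\,\frac{\kappa_2-\kappa_1}{\kappa_1^2+\kappa_2^2}\,\big(\kappa_2\,\partial_1^2g-\kappa_1\,\partial_2^2g\big)(0)+O(L^4).$$

If $\kappa_1>\kappa_2>0$, the coefficient of $\partial_1^2g$ is negative. One fit is then a step of the *backward* heat equation in the direction $x_1$. A closed hypersurface must have convex points, so the only apparent way to avoid this is to have equal principal curvatures at all of them. We now prove this, for every kernel and every noise level.

### 2.2. Hypersurfaces in $\mathbb R^d$

The local obstruction holds in any codimension.

**Lemma 2.3** (Local obstruction). *Let $\gamma=0$ and $p\notin Z$. Suppose that some shape operator at $p$ is positive definite and that none equals the identity. Then $\Sigma(p,\xi)$ has a real eigenvalue greater than one for some $\xi$.*

*Proof.* Let $\mathcal N'$ be the span of the values of $\mathrm{II}$ at $p$. It is the range of $V$ and contains $h$ and $\zeta$. Hence $\mathbb R\oplus\mathcal N'$ is invariant under $\Sigma$, and we work on this subspace.

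The matrix $\Sigma(p,0)$ is block triangular with diagonal blocks $1$ and $s^2(V+s^2)^{-1}$. So $1$ is a simple eigenvalue, and it continues to a real, smooth, even eigenvalue $\lambda(\xi)$. Along this branch both $\zeta$ and $\tilde\gamma$ are $O(|\xi|^2)$. With $\nu_*=V^{-1}h$, equation (3) gives

$$\lambda(\xi)=1-\tfrac12\,\xi^TA\xi+O(|\xi|^4),\qquad A=\mathbb E\Big[UU^T\big(1-\nu_*\cdot(Q(U)-h)\big)\Big].\tag{6}$$

The noise level has disappeared from $A$. For every normal vector $\nu$,

$$\tfrac12\operatorname{tr}(AW_\nu)=\nu\cdot(h-V\nu_*)=0.$$

Choose $\nu$ with $W_\nu$ positive definite. Then $A$ is zero or has a negative eigenvalue.

Rotation invariance of $U$ gives $A=\alpha I-\mathbb E[U_1^2U_2^2]\,W_{\nu_*}$ for a scalar $\alpha$. Since $\nu\cdot h>0$, the vector $\nu_*\in\mathcal N'$ is nonzero, and so $W_{\nu_*}\ne0$. If $A$ were zero, a multiple of $W_{\nu_*}$ would be the identity. Thus $A$ has a negative eigenvalue, and (6) finishes the proof. ∎

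**Theorem 2.4** (Only the sphere is stable). *Let $k=1$ and $\gamma=0$.*

1. *If $\mathcal M$ is not a round sphere, then $\Lambda>1$ for every kernel, density and noise level $s\ge0$. Suppose in addition that $s>0$ or that the flat points have measure zero. Then there are $\theta>1$ and $c>0$ such that, for all small $L$, at least $cL^{-m}$ eigenvalues of $S_L$ have modulus greater than $\theta$.*
2. *If $\mathcal M$ is a round sphere and $K$ is Gaussian, then $\Lambda=1$ for every density and noise level. In the population model with uniform density and $s=0$, more holds for every $L>0$: the operator $S_L$ is self-adjoint with spectrum in $[0,1]$, and $S_L^ng$ converges to the global least squares affine fit of $g$.*

*Proof.* Let $\Omega$ be the open set where $\mathrm{II}$ is definite. It is disjoint from $Z$, and it contains any point of $\mathcal M$ farthest from the origin. Suppose that $\Lambda=1$. By Lemma 2.3, every point of $\Omega$ is umbilic.

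A connected totally umbilic hypersurface of dimension at least two has constant principal curvature, and lies in a round sphere if that constant is nonzero. By continuity of the curvature, a component of $\Omega$ is therefore closed in $\mathcal M$. It is also open, so it equals $\mathcal M$, and $\mathcal M$ is a sphere. The eigenvalue count follows from Theorem 2.2(c).

The first claim of part 2 is the case $\beta_*=1$ of Proposition 2.5 below. The rest is proved in Appendix B. ∎

The condition on flat points holds for every real analytic hypersurface. In the sample model, the eigenvalue statement implies that refitting diverges exponentially for all label vectors outside a proper subspace.

For the Gaussian kernel the factor is explicit. Write $\kappa_1,\dots,\kappa_m$ for the principal curvatures, so that $H=\sum_j\kappa_j$, and put $|\kappa|^2=\sum_j\kappa_j^2$.

**Proposition 2.5** (Formula for hypersurfaces). *Let $k=1$ and let $K$ be Gaussian. Suppose that $\mathcal M$ is convex or that $m\le64$. Put*

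$$\beta_*=\sup\frac{H\kappa_i}{|\kappa|^2+2\gamma},$$

*where the supremum is over all $i$ and all non-flat points. For every $s$, we have $\Lambda=1$ if and only if $\beta_*\le1$. If $s=0$ and $\beta_*\ge1$, then $\Lambda=\beta_*e^{1/\beta_*-1}$.*

*Proof.* At a flat point outside $Z$ we have $h=\zeta=0$, so $r(\Sigma)\le1$. At other points put $\vartheta=s^2/D\in[0,1)$ and $\beta_0=Hv/(|\kappa|^2+2\gamma)$. By (4),

$$\operatorname{tr}\Sigma=e^{-t}\big(1+\vartheta+(1-\vartheta)\beta_0t\big),\qquad\det\Sigma=\vartheta e^{-2t}.$$

Since $0\le\det\Sigma\le1$, we have $r(\Sigma)\le1$ exactly when $|\operatorname{tr}\Sigma|\le1+\det\Sigma$. This is the inequality

$$\big|1+\vartheta+(1-\vartheta)\beta_0t\big|\le e^t+\vartheta e^{-t}.\tag{7}$$

The right side is convex, with tangent line $1+\vartheta+(1-\vartheta)t$ at zero. So (7) fails for small $t>0$ if $\beta_0>1$. It holds for all $t\ge0$ if $-\frac72\le\beta_0\le1$, because $\frac72t\le1+e^t$.

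The number $v$ ranges over the convex hull of the $\kappa_i$. The quadratic form $\kappa\mapsto H\kappa_i$ has extreme eigenvalues $(1\pm\sqrt m)/2$. Hence $\beta_0\ge-\frac72$ when $m\le64$, and $\beta_0\ge0$ when $\mathcal M$ is convex. This proves the criterion.

For $s=0$ the eigenvalues are $0$ and $e^{-t}(1+\beta_0t)$. When $\beta_0\ge1$, the latter is largest at $t=1-1/\beta_0$. ∎

**Corollary 2.6** (Surfaces of higher genus). *Let $K$ be Gaussian and $s=\gamma=0$. On every closed surface in $\mathbb R^3$ of genus at least two without flat points,*

$$r(S_L)\longrightarrow\frac{1+\sqrt2}{2}\,e^{2\sqrt2-3}\approx1.0168.$$

*Proof.* Order the curvatures so that $|\kappa_2|\le|\kappa_1|$. The ratio $\kappa_2/\kappa_1$ is continuous. It equals $1$ somewhere, since a surface without umbilics carries a line field and has Euler characteristic zero. It is negative somewhere, by Gauss–Bonnet. So it takes the value $\sqrt2-1$, where $H\kappa_1/|\kappa|^2$ attains its largest possible value $(1+\sqrt2)/2$. ∎

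The growth can be much faster in high dimension. A spheroid with equatorial curvatures $(1+\sqrt m,1,\dots,1)$ has $\beta_*=(1+\sqrt m)/2$ when $s=\gamma=0$. Its factor is asymptotic to $\sqrt m/(2e)$.

### 2.3. Codimension-$k$ submanifolds

**Theorem 2.7** (The critical codimension). *Let $\gamma=0$.*

1. *If $k<m(m+1)/2$, then for a $C^\infty$-open and dense set of embeddings of a given manifold in $\mathbb R^{m+k}$, we have $\Lambda>1$ for every kernel and noise level.*
2. *Let $K$ be Gaussian, let $s=0$, and suppose that there are no flat points. If $k=m(m+1)/2$, or if $\mathcal M$ lies in a round sphere, then $\Lambda=1$.*

*Proof.* At a point $p$ farthest from the origin, some shape operator is positive definite. Write $\mathcal M$ near $p$ as a graph over $\mathcal T_p$, and add a small quadratic map multiplied by a cutoff. This produces an arbitrary small change of the shape operators $W_{\nu_1},\dots,W_{\nu_k}$ of a normal basis.

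Since $k+1\le m(m+1)/2$, we can make $I,W_{\nu_1},\dots,W_{\nu_k}$ linearly independent while keeping a positive definite shape operator. The existence of such a point is an open condition on the embedding. The point is not flat, and Lemma 2.3 applies to it.

In both cases of part 2, every point has a normal vector $\nu_0$ with $W_{\nu_0}=I$. Then $2V\nu_0=H$ by (4), so $\beta=v\cdot\nu_0=1$ in (5). The nonzero eigenvalue of $\Sigma$ is $e^{-t}(1+t)\le1$. ∎

The Veronese embedding $\pm p\mapsto pp^T-I/(m+1)$ of $\mathbb{RP}^m$ in the traceless symmetric matrices has codimension $m(m+1)/2$ and no flat points. The same is true of all nearby embeddings. So the bound on $k$ in part 1 cannot be raised.

## 3. Regularization from noise and from a penalty

In a single fit, noise and a ridge penalty damp the normal slope in the same way, through the sum $s^2+\gamma$ in $D$. Under repetition they behave differently.

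### 3.1. Noise can create an instability

In (3), noise contributes $s^2(1-\phi/\lambda)$ to the effective penalty. This tends to zero at the low frequencies where the instability begins. Noise does slow the growth, since $\Sigma\to\phi I$ uniformly as $s\to\infty$. But it never stops the growth on the unstable manifolds of Theorems 2.4 and 2.7, and it can start it on others.

**Proposition 3.1** (Instability caused by noise). *Let $K$ be Gaussian and $\gamma=0$. Suppose that $\mathcal M$ has no flat points and lies in an open hemisphere of the unit sphere. Then $\Lambda=1$ for $s=0$, and $\Lambda>1$ for all sufficiently large $s$.*

*Proof.* The first claim is Theorem 2.7(2). Let $e$ be the pole of the hemisphere, and let $p$ minimize $e\cdot x$ on $\mathcal M$. Then $e$ is normal at $p$, and $W_e\succeq0$. Put $\nu_0=-p$ and $\nu_1=e-(e\cdot p)p$. These normal vectors are orthogonal, and

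$$W_{\nu_0}=I,\qquad W_{\nu_1}=W_e+(e\cdot p)I\succ0.$$

The operator $B=W_{V^{-1}\nu_0}$ is nonzero, and (4) gives $\operatorname{tr}(BW_{\nu_1})=2\nu_1\cdot\nu_0=0$. Hence $\omega^TB\omega=-\delta<0$ for some unit vector $\omega$. Since $H=2V\nu_0$, in this direction

$$\beta=v^T(V+\tilde\gamma)^{-1}V\nu_0=1+\delta\tilde\gamma+O(\tilde\gamma^2).$$

Follow the simple eigenvalue $1$ of $\Sigma(p,0)$, as in Lemma 2.3. Equation (5) first gives $z=1+t+O(t^2)$. It follows that $\tilde\gamma=s^2t+O(t^2)$, and then

$$z=1+t+\delta s^2t^2+O(t^3).$$

If $\delta s^2>\frac12$, then $z>e^t$ for small $t>0$. ∎

An example is the inverse stereographic image in $S^3$ of a small torus of revolution. It has no umbilics in $S^3$, and hence no flat points in $\mathbb R^4$.

### 3.2. Interplay between the penalty and curvature

For the hypersurfaces of Proposition 2.5, the exact condition for $\Lambda=1$ is

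$$\gamma\ge\tfrac12\max_{p,i}\big(H\kappa_i-|\kappa|^2\big),$$

whatever the noise level. We now give a bound valid for all manifolds. Let $\kappa_{\max}$ be the maximum of $|\mathrm{II}(\omega,\omega)|$ over unit tangent vectors. It is at most the reciprocal of the reach (Niyogi et al., 2008, Proposition 6.1).

**Theorem 3.2** (Sharp stabilizing penalty). *Let $K$ be Gaussian. If*

$$\gamma\ge\frac{m-1}{8}\,\kappa_{\max}^2,$$

*then $\Lambda=1$ in every codimension and at every noise level. For each $m\geq2$, the constant $(m-1)/8$ cannot be lowered.*

*Proof.* Suppose that $\Sigma(p,\xi)$ has an eigenvalue with $|\lambda|>1$. After conjugating if necessary, $z=e^t\lambda$ has $\operatorname{Im}z\ge0$. Then $\operatorname{Re}\tilde\gamma\ge\gamma>0$ and $\operatorname{Im}\tilde\gamma\ge0$, so (5) applies. From $|z|>e^t\ge1+t$ we get $t>0$, $|\beta|>1$ and $\operatorname{Im}\beta\ge0$.

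Choose an orthonormal basis starting with $\omega$, so that $v=\mathrm{II}_{11}$. Put $y=H-v$ and $E=2V-vv^T$. By (4) and Cauchy–Schwarz,

$$E\succeq\sum_{j\ge2}\mathrm{II}_{jj}\mathrm{II}_{jj}^T\succeq\frac{yy^T}{m-1}.$$

Hence $y=\sqrt{m-1}\,E^{1/2}y_0$ for some $y_0$ with $|y_0|\le1$. Define

$$X=v^T(E+2\tilde\gamma)^{-1}v,\qquad Y=v^T(E+2\tilde\gamma)^{-1}y.$$

Diagonalizing $E$ shows that $X$ lies in the closed fourth quadrant, and that

$$|Y|\le\kappa_{\max}\sqrt{m-1}\,\sup_{a\ge0}\frac{\sqrt a}{a+2\gamma}=\kappa_{\max}\sqrt{\frac{m-1}{8\gamma}}\le1.$$

The vector $q=(2V+2\tilde\gamma)^{-1}H$ satisfies $v^Tq=\beta$ and $(E+2\tilde\gamma)q+\beta v=v+y$. Applying $v^T(E+2\tilde\gamma)^{-1}$ gives $\beta+\beta X=X+Y$, that is,

$$Y/\beta=1+(1-1/\beta)X.$$

The number $1-1/\beta$ lies in the closed first quadrant, so its product with $X$ has nonnegative real part. Thus $|Y|\ge|\beta|>1$, a contradiction.

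For sharpness, take the spheroid $x_1^2+\dots+x_m^2+2x_{m+1}^2=4$. It has $\kappa_{\max}=1$, and its equatorial curvatures are $(1,\frac12,\dots,\frac12)$. There $H\kappa_1-|\kappa|^2=(m-1)/4$. So $\beta_*>1$ whenever $\gamma<(m-1)/8$, and Proposition 2.5 gives $\Lambda>1$. ∎

## 4. Conclusions and future work

Extrinsic curvature affects the fitted values of local linear regression as well as its slopes. The effect on one fit is small, but on every closed hypersurface of dimension at least two other than a sphere, refitting amplifies it exponentially. Noise of order $L^2$ cannot replace a penalty, and the penalty needed is of order $L^4$ with an explicit constant.

Several cases remain open. We do not treat noise much larger than $L^2$. When $s=\gamma=0$ and $k>m(m+1)/2$, every point is flat in our sense, and higher derivatives of the embedding enter. Finally, outside the hypotheses of Theorem 2.2(c), our instability results concern the norms of the powers rather than the eigenvalues.

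## A. Derivation of the growth rate

We regard $\mu_L$ as a measure on the pairs $(p,\eta)$. This changes neither the norms of the powers of $S_L$ nor its nonzero eigenvalues. For data points $x,x'$ with pairs $(p,\eta),(p',\eta')$, write

$$u=(p'-p)/L,\qquad\psi=(1,\eta),\qquad\psi'=(1,\eta'),\qquad K_{xx'}=K\big((x'-x)/L\big).$$

Let $P$ and $P^\perp$ be the projections onto $\mathcal T_p$ and $\mathcal N_p$. Functions of $p$ act by multiplication, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Throughout, $L$ is small.

### A.1. Two preliminary estimates

**Lemma A.1** (Equidistribution). *We have $L|\eta|\to0$ uniformly on the data. Moreover,*

$$L^{-m}\int f(u)\,\psi'\psi'^T\,d\mu_L(x')\longrightarrow\rho(p)\Big(\int_{\mathcal T_p}f\Big)I,$$

*uniformly in $p\in\mathcal M$ and over any equicontinuous family of functions with $|f(u)|\le C(1+|u|)^{-d-1}$.*

*Proof.* First let $f$ be Lipschitz with compact support. In the population model the limit is a change of variables.

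In the sample model, almost surely $\max_{i\le N}|\eta_i|^2\le C\log N$ for large $N$, which gives the first claim. Truncate $\eta$ at this level. The entries of $f(u)\psi'\psi'^T$ then have size $O(\log N)$ and variance $O(L^m)$, and their means change by $o(L^m)$. By Bernstein's inequality, a deviation of the sample mean by $\varepsilon L^m$ has probability at most $2\exp(-c_\varepsilon NL^m/\log N)$. Apply a union bound over an $N^{-3}$-net of points $p$, and then Borel–Cantelli. The left side has Lipschitz constant $O(N^2\log N)$ in $p$, so the convergence is uniform.

Taking $f$ to be a bump function gives

$$\int_{\{p'\in B\}}|\psi'|^2\,d\mu_L\le CL^m\tag{8}$$

for all balls $B\subset\mathbb R^d$ of radius $L$. For general $f$, (8) bounds the contribution of $|u|>R$ by $C/R$. It also controls uniformly small changes of $f$ on $|u|\le R$. A countable dense set of Lipschitz functions and Arzelà–Ascoli complete the proof. ∎

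The next estimate holds even where (1) is ill-posed.

**Lemma A.2** (Uniform bounds). *We have $\|S_L\|\le C$. For every continuous real function $\chi$ on $\mathcal M$,*

$$\|\chi S_L-S_L\chi\|\to0,\qquad\limsup L^m\|\chi S_L\|_{\rm HS}^2\le C\int_{\mathcal M}\chi^2.$$

*Proof.* Put $\bar x=(1,x)$, and let $\Gamma_x$ be the matrix of the quadratic part of (1) in $(b,w)$. The kernel of $S_L$ is $K_{xx'}\,\bar x^T\Gamma_x^+\bar x'$, where $+$ denotes the pseudoinverse. We have

$$\int K_{xx'}\big(\bar x^T\Gamma_x^+\bar x'\big)^2d\mu_L(x')\le\bar x^T\Gamma_x^+\bar x.$$

Partition the data according to the cube $B$ containing $p$, in a grid of side $cL$. For small $c$ we have $K_{xx'}\ge c_0>0$ within each cube. So for $x$ in the cell $B$,

$$\Gamma_x\succeq c_0\Gamma_B,\qquad\text{where }\Gamma_B=\int_B\bar x\bar x^Td\mu_L.$$

For almost every such $x$, the vector $\bar x$ lies in the range of $\Gamma_B$. Therefore

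$$\int_B\bar x^T\Gamma_x^+\bar x\,d\mu_L\le c_0^{-1}\operatorname{tr}(\Gamma_B^+\Gamma_B)\le c_0^{-1}(d+1).$$

It follows that $\|1_BS_L1_{B'}\|_{\rm HS}^2\le Ce^{-\operatorname{dist}(B,B')/L}$. The Schur test on these blocks bounds $\|S_L\|$. For the commutator, each block gains the factor $\sup|\chi(p)-\chi(p')|$, which tends to zero when $\operatorname{dist}(B,B')/L$ is bounded. Finally, $\|\chi S_L\|_{\rm HS}^2\le C\sum_B\sup_B\chi^2$, and comparison with a Riemann sum gives the last claim. ∎

### A.2. Operators with a profile

Let $a(p,u)$ be a continuous function on the tangent bundle, with values in real $(d+1)\times(d+1)$ matrices, that decays faster than every power of $|u|$. We say that a family of operators $A_L$ *has profile* $a$ if its kernels have the form

$$\frac{\psi^Ta_L(x,x')\,\psi'}{\rho(p)L^m},$$

where $|a_L|\le C_j(1+|u|)^{-j}$ for every $j$, and $a_L(x,x')-a(p,Pu)\to0$ uniformly for bounded $u$. Put

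$$\hat a(p,\xi)=\int_{\mathcal T_p}a(p,u)e^{i\xi\cdot u}\,du.$$

**Lemma A.3** (Norms and traces). *If $A_L$ has profile $a$, then*

$$\|A_L^n\|\to\sup_{p,\xi}\|\hat a^n\|\quad(n\ge1),\qquad L^m\operatorname{tr}A_L^n\to(2\pi)^{-m}\iint\operatorname{tr}\hat a^n\,d\xi\,dp\quad(n\ge2).\tag{9}$$

*Proof.* *Products.* The adjoint of $A_L$ has profile $a(p,-u)^T$. If $B_L$ has profile $b$, then the kernel of $A_LB_L$ has the required form, with

$$c_L(x,x'')=\int a_L(x,x')\,\frac{\psi'\psi'^T}{\rho(p')L^m}\,b_L(x',x'')\,d\mu_L(x').$$

This decays rapidly by (8). For bounded $(p''-p)/L$, cut off the integral at large $|u|$, and replace $a_L$ and $b_L$ by their profiles. Replace the base point $p'$ by $p$ using continuity, and apply Lemma A.1. This shows that $A_LB_L$ has profile $a*b$, the convolution in $u$.

*Traces.* Both factors are Hilbert–Schmidt, so by the law of large numbers

$$L^m\operatorname{tr}(A_LB_L)=\int\frac{\psi^Tc_L(x,x)\psi}{\rho(p)}\,d\mu_L\longrightarrow\int_{\mathcal M}\operatorname{tr}(a*b)(p,0)\,dp.$$

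Plancherel's theorem gives the trace formula.

*Norms.* It suffices to treat $n=1$. Suppose that an operator $E_L$ has kernel bounded by $L^{-m}|\psi||\psi'|f(u)$, with $f$ radial and as in Lemma A.1. The Schur test with weight $|\psi|$ and direct integration give

$$\limsup\|E_L\|\le C\int_{\mathbb R^m}f,\qquad\limsup L^m\|E_L\|_{\rm HS}^2\le C\int_{\mathbb R^m}f^2.\tag{10}$$

In particular,

$$\limsup\|A_L\|\le C\sup(1+|u|)^{d+1}|a(p,u)|.\tag{11}$$

Put $M=\sup\|\hat a\|$, and suppose first that $a$ vanishes for $|u|>R$. The profile of $(A_L^*A_L)^j$ vanishes for $|u|>2jR$. By Fourier inversion it is bounded by $CM^{2j-2}$, with $C$ independent of $j$. So (11) gives

$$\limsup\|A_L\|^{2j}\le C(1+2jR)^{d+1}M^{2j-2}.$$

Letting $j\to\infty$ yields $\limsup\|A_L\|\le M$. For general $a$, cut off at large $|u|$ and bound the remainder by (11).

Conversely, $\operatorname{tr}(A_L^*A_L)^j\le\|A_L\|^{2j-2}\operatorname{tr}(A_L^*A_L)$. Multiply by $L^m$, use the trace formula, and let $j\to\infty$. This gives $\liminf\|A_L\|\ge M$. ∎

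**Lemma A.4** (Profile of the regression). *Let $\chi$ be continuous, with support disjoint from $Z$. Then (9) holds for $A_L=\chi S_L$, with $\hat a=\chi\Sigma$ extended by zero on $\mathcal T_p$.*

*Proof.* Assume first that $K$ is continuous. At the data point $x$, parametrize affine functions of $x'$ by the features

$$\Big(1,\ \frac{P(x'-p)}{L}+\frac{P^\perp(x'-p)}{L^2}\Big)=J_L(u)\,\psi',\qquad J_L(u)=\begin{pmatrix}1&0\\ Pu+P^\perp u/L&\ sLP+sP^\perp\end{pmatrix}.$$

On $\mathcal M$ we have $|P^\perp(p'-p)|\le C|p'-p|^2$, so $|J_L(u)|\le C(1+|u|^2)$. By Taylor's theorem, $J_L(u)-J(Pu)\to0$ uniformly for bounded $u$, where

$$J(u)=\begin{pmatrix}1&0\\ u+Q(u)&sP^\perp\end{pmatrix}.$$

Also $K_{xx'}=K(u+o(1))$ uniformly.

Let $G_L(x)$ be the matrix of the normal equations of (1) in these features, divided by $\rho(p)L^m$. The penalty in the integrand has matrix $\gamma\operatorname{diag}(0,L^2P+P^\perp)$. So Lemma A.1 gives, uniformly in $x$,

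$$G_L\to G=\mathbb E\big[J(U)J(U)^T\big]+\gamma\operatorname{diag}(0,P^\perp)=\begin{pmatrix}1&0&h^T\\0&\mathbb E[U_1^2]\,I&0\\h&0&D+hh^T\end{pmatrix}$$

on $\mathbb R\oplus\mathcal T_p\oplus\mathcal N_p$. This matrix is uniformly invertible on the support of $\chi$. There the kernel of $S_L$ is

$$\frac{K_{xx'}\,\psi^TJ_L(0)^TG_L^{-1}J_L(u)\,\psi'}{\rho(p)L^m}.\tag{12}$$

Hence $\chi S_L$ has profile $a=\chi K(u)J(0)^TG^{-1}J(u)$. Block inversion gives

$$\psi^Ta\,\psi'=\chi K(u)\Big[1+(sP^\perp\eta-h)^TD^{-1}\big(Q(u)-h+sP^\perp\eta'\big)\Big].$$

The Fourier transform of $a$ is therefore $\chi\Sigma$, and Lemma A.3 applies.

For the ball kernel, choose a continuous radial $K_\delta$ with $0\le K_\delta\le K(0)$ that equals $K$ outside the shell $\big||u|-1\big|\le\delta$. For small $L$ we have $|K_{xx'}-K_\delta(u)|\le f_\delta(u)$, where $f_\delta$ is continuous, radial, bounded independently of $\delta$, and supported in the shell of twice the width. Letting $\delta\to0$ after $L\to0$ shows that $G_L\to G$ as before.

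Now replace the factor $K_{xx'}$ in (12) by $K_\delta(u)$. After multiplication by $\chi$, the resulting family has a profile, whose Fourier transform tends to $\chi\Sigma$ uniformly and in $L^2$ as $\delta\to0$. By (10), the error $E_L$ satisfies

$$\limsup\big(\|E_L\|+L^m\|E_L\|^2_{\rm HS}\big)\le C\delta.$$

So both formulas in (9) pass to the limit $\delta\to0$. ∎

### A.3. Proof of Theorem 2.2

**(a)** Given $p\notin Z$, take $\chi$ as in Lemma A.4, with $0\le\chi\le1$ and $\chi(p)=1$. By Lemma A.2, $(\chi S_L)^n=\chi^nS_L^n+o(1)$ in norm. Therefore

$$\liminf\|S_L^n\|\ge\|\Sigma(p,\xi)^n\|\ge r\big(\Sigma(p,\xi)\big)^n$$

for every $\xi$.

**(b)** By the Riemann–Lebesgue lemma, the matrices $\Sigma(p,\xi)$ together with zero form a compact set. Their resolvents are therefore uniformly bounded on a circle of radius $\theta_1\in(\Lambda,\theta)$. Cauchy's formula gives $\sup\|\Sigma^n\|\le C\theta_1^n$.

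Choose $n_0$ with $C\theta_1^{n_0}<\theta^{n_0}$. Lemma A.4 with $\chi=1$ gives $\|S_L^{n_0}\|\le\theta^{n_0}$ for small $L$. Together with $\|S_L\|\le C$, this proves the claim.

**(c)** If $s=0$, the eigenvalues of $\Sigma$ are real. If $k=1$, any non-real eigenvalues satisfy

$$|\lambda|^2=\det\Sigma=s^2\phi^2/D\le\phi^2\le1.$$

In both cases $\operatorname{tr}\Sigma^{2n}\ge-2\phi^2$ everywhere, and $\operatorname{tr}\Sigma^{2n}\ge r(\Sigma)^{2n}$ wherever $r(\Sigma)>1$. The function $\phi^2$ is integrable by Plancherel's theorem.

Fix $\theta_1\in(\theta,\Lambda)$, and a small closed ball of pairs $(p,\xi)$ with $p\notin Z$ on which $r(\Sigma)>\theta_1$. Let $0\le\chi\le1$ be supported off $Z$ and equal to one at the base points of this ball. By Lemma A.4,

$$\lim L^m\operatorname{tr}(\chi S_L)^{2n}\ge c\,\theta_1^{2n}-C,$$

with $c,C>0$ independent of $n$ and $\chi$. Telescoping and Lemma A.2 give

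$$\limsup L^m\big|\operatorname{tr}S_L^{2n}-\operatorname{tr}(\chi S_L)^{2n}\big|\le C_n\|1-\chi\|_{L^2(\mathcal M)}.$$

The right side can be made arbitrarily small, since $Z$ is closed and has measure zero. Thus

$$\liminf L^m\operatorname{tr}S_L^{2n}\ge c\,\theta_1^{2n}-C.$$

Let $\lambda_j$ be the eigenvalues of $S_L$, and let $n_L$ be the number with modulus greater than $\theta$. Lidskii's theorem gives $\operatorname{tr}S_L^{2n}=\sum_j\lambda_j^{2n}$, and Weyl's inequality gives $\sum_j|\lambda_j|^2\le\|S_L\|^2_{\rm HS}$ (Simon, 2005). By Lemma A.2,

$$L^m\operatorname{tr}S_L^{2n}\le C\theta^{2n-2}+L^mn_L\,C^{2n}.$$

Fixing a sufficiently large $n$ yields $\liminf L^mn_L>0$. ∎

## B. Repeated regression on the round sphere

We complete the proof of Theorem 2.4(2). After rescaling, $\mathcal M$ is the unit sphere, and the weight at $p$ is proportional to $e^{\tau p\cdot x}$ with $\tau=L^{-2}$. The operator $S_L$ commutes with the orthogonal group, so it acts on spherical harmonics of degree $\ell$ by a scalar $\lambda_\ell$. It reproduces affine functions, so $\lambda_0=\lambda_1=1$. It remains to show that $0<\lambda_\ell<1$ for $\ell\ge2$.

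Let $P_\ell(p\cdot x)$ be the zonal harmonic with $P_\ell(1)=1$, and put

$$F_\ell(\tau)=\int_{S^m}e^{\tau p\cdot x}P_\ell(p\cdot x)\,dx,\qquad a_\ell=F_\ell/F_0.$$

Then $a_\ell$ is the weighted mean of $P_\ell$, and $a_\ell'$ is its weighted covariance with $p\cdot x$. By symmetry, the fit of $P_\ell$ at $p$ is an affine function of $p\cdot x$ alone. Evaluating it at $x=p$ gives

$$\lambda_\ell=a_\ell+(1-a_1)\,\frac{a_\ell'}{a_1'}.\tag{13}$$

The function $F_\ell$ is a positive multiple of $\tau^{-(m-1)/2}I_{\ell+(m-1)/2}(\tau)$, where $I$ denotes the modified Bessel function. So it is positive and solves

$$(\tau^mF_\ell')'=(\tau^m+e_\ell\,\tau^{m-2})F_\ell,\qquad e_\ell=\ell(\ell+m-1).$$

Integration gives

$$\tau^m\big(F_\ell'F_j-F_j'F_\ell\big)=(e_\ell-e_j)\int_0^\tau y^{m-2}F_\ell(y)F_j(y)\,dy.$$

With $j=1$, this shows that $F_\ell/F_1$ is strictly increasing. With $j=0$, it shows that $a_\ell'>0$, that $a_1'>0$, and that

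$$\frac{a_\ell'}{a_1'}=\frac{e_\ell\int_0^\tau y^{m-2}F_0F_\ell\,dy}{e_1\int_0^\tau y^{m-2}F_0F_1\,dy}.$$

This is a constant times a running weighted average of $F_\ell/F_1$, so it is strictly increasing too. Since $a_\ell$ and $a_1$ tend to $1$ as $\tau\to\infty$,

$$1-a_\ell(\tau)=\int_\tau^\infty a_\ell'\;>\;\frac{a_\ell'(\tau)}{a_1'(\tau)}\,\big(1-a_1(\tau)\big).$$

By (13), $\lambda_\ell<1$. Both terms in (13) are positive, so $\lambda_\ell>0$. Hence $S_L$ is self-adjoint with spectrum in $[0,1]$, and $S_L^n$ converges strongly to the orthogonal projection onto the affine functions. ∎
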